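# Nonparametric estimation of FBSDEs with random terminal time from the backward component alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markovian FBSDE whose terminal time is the exit time of a bounded domain. Only the scalar backward component is observed, at discrete times along one path. The forward process is hidden, its dimension $d\ge2$ is known, and the coefficients are smooth, elliptic and unknown. For a generic terminal condition, we estimate the value of the generator along the path at a polynomial rate, from a time window that shrinks to zero. The generator is recovered up to a term linear in $Z$, which cannot be identified and which vanishes when the forward process is a Brownian motion. The exponent of the rate can be taken at least of order $1/\log d$. For $d\ge3$ the rate is minimax over smoothness classes with unknown diffusion coefficient. The observability condition behind the estimator is also necessary, at points of locally constant rank where $Z\neq0$.

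## 1 Introduction

Since the work of Pardoux and Peng [17] and Peng [18], BSDEs have been used to describe nonlinear pricing rules and recursive utilities. The rule is encoded in the generator, which is seldom known. Often the factors driving the equation are not observed either, and the only data are the values of the price itself.

We consider
$$
\begin{cases}
X_t=x_0+\int_0^t b(X_r)\,dr+\int_0^t\sigma(X_r)\,dW_r,\\[2pt]
Y_t=g(X_\tau)+\int_{t\wedge\tau}^{\tau}f(X_r,Y_r,Z_r)\,dr-\int_{t\wedge\tau}^{\tau}Z_r\,dW_r,
\end{cases}\tag{1.1}
$$
where $X$ and $W$ are $d$-dimensional, $Y$ is scalar, and $\tau$ is the exit time of $X$ from a bounded domain. The aim is to estimate $f(X_t,Y_t,Z_t)$ from $Y_0,Y_\Delta,Y_{2\Delta},\dots$ as $\Delta\to0$.

Su and Lin [20] and Chen and Lin [3] studied inference for FBSDEs with fixed terminal time. Our starting point is the paper of Ji, Yu and Zhu [12]. They noted that a random terminal time makes $Y$ a function of $X$ alone, and they analysed kernel estimators when $d=1$ and both processes are observed. Their estimator of the generator needs recurrence and an infinite horizon, so it does not cover (1.1) [12, Remark 3.7]. Ogihara and Stadje [15] estimate a parametric generator from a long ergodic record. Chernoyarov and Kutoyants [4] allow a hidden forward equation with an unknown parameter, but take the generator as given.

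The generator is minus the drift of $Y$, and a drift is usually not estimable in finite time. Here the time homogeneity used in [12] makes it possible. Iterated quadratic covariations of $Y$ typically form a system of coordinates for the hidden state. Their covariations give the diffusion matrix in these coordinates, and hence the Laplace–Beltrami operator of that matrix. When $X$ is a Brownian motion, this operator gives the drift of $Y$ exactly. In general it gives a *reduced generator*, which differs from $f$ by a term linear in $Z$.

For smooth elliptic models with known $d\ge2$, we prove the following.

1. Suppose that $k$ rounds of covariation give local coordinates. Then the reduced generator can be estimated at the rate $\Delta^{2^{-k}(s-1)/(2s+2)}$, uniformly over classes of smoothness $s$ (Theorem 3.2).
2. For every forward equation, every generator nonincreasing in $y$ and a generic terminal condition, this hypothesis holds at almost every point with $2^k\le16\log_2d$ (Theorem 3.3).
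3. Near any model with locally constant ranks for which exactly $k$ rounds are needed, the rate is minimax if $d\ge3$ and $\sigma$ is unknown. If the ranks are locally constant, $Z\ne0$ and no number of rounds suffices, consistent estimation is impossible (Theorem 4.1).

Several ingredients come from earlier work. The quadratic variation of an observation is used as a further observation in filtering [5], and reconstruction of a state from one scalar signal goes back to Takens [21]. Singer and Coifman [19] recover a hidden Laplacian from local covariances when the observation is an embedding. The second round of our iteration is the volatility of volatility problem of [11, 22], and our bias correction is that of Zhou [23]. The genericity proof uses the duality between Runge approximation and unique continuation [13]. The lower bound combines integration by parts on Wiener space [6, 9] with a damping of the linearised equation in the spirit of [10].

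Section 2 sets up the model. Section 3 constructs the estimator, and Section 4 states the lower bounds. Section 5 contains the proofs and Section 6 gives examples.

## 2 Model setup and preliminaries

### 2.1 BSDEs with finite random terminal time

Gradients are row vectors. Put $a=\sigma\sigma^*$ and let $\mathbb L$ be the infinitesimal generator of $X$.

**Assumption 2.1.** The set $G\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with smooth boundary, and $x_0\in G$. The functions $b,\sigma$ are smooth and Lipschitz, and $a$ is positive definite on $\bar G$. The function $f$ is smooth on $\bar G\times\mathbb R\times\mathbb R^d$, and $\partial_yf\le0$.

Let $\mathcal G$ be the set of $g\in C^\infty(\partial G)$ for which
$$
\mathbb Lu+f(x,u,\nabla u\,\sigma)=0\ \text{ in }G,\qquad u=g\ \text{ on }\partial G\tag{2.1}
$$
has a solution $u\in C^\infty(\bar G)$. This solution is unique by the maximum principle. The linearised Dirichlet problem is uniquely solvable. Hence Schauder theory [8, Chapter 6] and the implicit function theorem show that $\mathcal G$ is open and that $u$ depends smoothly on $g$.

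A *model* is a tuple $(G,x_0,b,\sigma,f,g)$ satisfying Assumption 2.1 with $g\in\mathcal G$. Let $\tau$ be the exit time from $G$. By Itô's formula,
$$
Y_t=u(X_{t\wedge\tau}),\qquad Z_t=(\nabla u\,\sigma)(X_t)1_{\{t<\tau\}}
$$
solves (1.1). We always work with this solution; see [16] for uniqueness conditions.

### 2.2 The reduced generator

Define
$$
\Gamma(\varphi,\psi)=\nabla\varphi\,a\,\nabla\psi^*,\qquad
\mathbb L_0\varphi=\tfrac12\operatorname{div}(a\nabla\varphi^*)-\tfrac14\Gamma(\varphi,\log\det a).\tag{2.2}
$$
The operator $2\mathbb L_0$ is the Laplace–Beltrami operator of the metric $a^{-1}$. So (2.2) holds in every coordinate system $\xi$, with $a$ replaced by the matrix $(\Gamma(\xi_i,\xi_j))$.

The difference $\mathbb L-\mathbb L_0$ is a vector field. Write it as $\varphi\mapsto\nabla\varphi\,\sigma\theta$. The *reduced generator* is $F=-\mathbb L_0u$. By (2.1),
$$
F(X_t)=f(X_t,Y_t,Z_t)+Z_t\theta(X_t),\qquad t<\tau.\tag{2.3}
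$$
If $b=0$ and $\sigma$ is constant, then $\theta=0$, and $F(X_t)$ is the generator itself.

**Remark 2.2.** The reduction cannot be avoided when $b$ is unknown. For $c\in\mathbb R^d$, replace $(b,f)$ by $(b+\sigma c,\,f-zc)$. Then $u$ and $F$ are unchanged, and by Girsanov's theorem the law of $Y$ changes to an equivalent one. If $Z_0c\ne0$, no estimator of $f(X_0,Y_0,Z_0)$ is consistent in both models.

### 2.3 Iterated covariations

We index covariations by binary trees. Put
$$
\mathcal T_0=\{\bullet\},\qquad \mathcal T_{j+1}=\{\bullet\}\cup\{[S,S']:S,S'\in\mathcal T_j\},
$$
where pairs are unordered. These increasing sets have $1,2,4,11,67,\dots$ elements. Define
$$
u_\bullet=u,\qquad u_{[S,S']}=\Gamma(u_S,u_{S'}).
$$
Before time $\tau$ we have $d\langle u_S(X),u_{S'}(X)\rangle_t=u_{[S,S']}(X_t)\,dt$. In particular, $u_{[\bullet,\bullet]}(X_t)=|Z_t|^2$.

**Definition 2.3.** Let $E_j(x)$ be the span of $\{\nabla u_T(x):T\in\mathcal T_j\}$. The *depth* of $x$ is
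$$
\kappa(x)=\inf\{j:E_j(x)=\mathbb R^d\}.
$$
The point $x$ is *observable* if $\kappa(x)<\infty$. It is *regular* if, for each $j$, $\dim E_j$ is constant near $x$.

Regular points are dense, by lower semicontinuity of the rank and Baire's theorem.

Let $\mathcal B_k$ be the family of $d$-element subsets of $\mathcal T_k$ that contain $\bullet$. If $\nabla u(x)=0$, then every $\nabla u_T(x)$ vanishes, by induction. So if $\kappa(x)\le k$, then $\nabla u(x)\ne0$, and for some $B\in\mathcal B_k$ the map $\xi=(u_S)_{S\in B}$ is a chart near $x$. In this chart write $u_{[S,S']}=A_{SS'}(\xi)$ for $S,S'\in B$. Since $u$ is one of the coordinates, (2.2) gives
$$
F=-\frac12\sum_{S\in B}\Big\{\partial_SA_{S\bullet}-\frac12A_{S\bullet}\operatorname{tr}(A^{-1}\partial_SA)\Big\}.\tag{2.4}
$$

## 3 Nonparametric estimation of the generator

Fix integers $k\ge1$ and $s\ge2$ with $|\mathcal T_k|\ge d$. We first estimate $F(X_0)$. Later times are handled by shifting the data.

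### 3.1 Estimation of $|Z|^2$ and its iterates

Define the time scales
$$
\Delta_0=\Delta,\qquad N_j=\lceil\Delta_j^{-1/2}\rceil,\qquad\Delta_{j+1}=N_j\Delta_j,
$$
so that $\Delta_j\sim\Delta^{2^{-j}}$. For $T\in\mathcal T_j$ we define an estimator $U_i^j(T)$ of $u_T(X_{i\Delta_j})$ by recursion on $j$. At every level put $U_i^j(\bullet)=Y_{i\Delta_j}$. For $S,S'\in\mathcal T_j$ let
$$
D_i=U^j_i(S)-U^j_{i-1}(S),\qquad D_i'=U^j_i(S')-U^j_{i-1}(S'),
$$
and set
$$
V_i^j(S,S')=\frac{D_iD_i'+D_iD'_{i+1}+D_{i+1}D_i'}{\Delta_j},\qquad
U_l^{j+1}([S,S'])=\frac1{N_j}\sum_{i=lN_j+1}^{(l+1)N_j-2}V_i^j(S,S').\tag{3.1}
$$
The statistic $U_i^j(T)$ uses only observations in $[i\Delta_j,(i+1)\Delta_j]$. Its error can be as large as the increment of the process that it estimates. The two lagged products in (3.1) remove the resulting bias.

### 3.2 Local polynomial estimator of the generator

Choose $\hat B\in\mathcal B_k$ to maximise $\det\big(U_0^{k+1}([S,S'])\big)_{S,S'\in B}$. Put
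$$
h=\Delta_k^{1/(2s+2)},\qquad n=\lfloor h^2/\Delta_k\rfloor,\qquad
\hat z_i=h^{-1}\big(U^k_{i-1}(S)-U^k_0(S)\big)_{S\in\hat B}.
$$
For $S,S'\in\hat B$, let $\hat P_{SS'}$ minimise
$$
\sum_{i=1}^n\big(V_i^k(S,S')-P(\hat z_i)\big)^2
$$
over polynomials $P$ of degree at most $s-1$. The estimator $\hat F$ is the right side of (2.4), with $B$, $A$ and $\partial_SA$ replaced by $\hat B$, $\hat P(0)$ and $h^{-1}\partial_S\hat P(0)$. If any step is undefined, put $\hat F=0$. For small $\Delta$, only observations of $Y$ in $[0,2h^2]$ are used.

**Assumption 3.1.** The closed ball of radius $1/M$ around $x_0$ lies in $G$. On this ball,
$$
a\ge I/M,\qquad |b|\le M,\qquad\|a\|_{C^s}\le M,\qquad\|u_T\|_{C^{s+1}}\le M\quad(T\in\mathcal T_k).
$$
Moreover, $\det(u_{[S,S']}(x_0))_{S,S'\in B}\ge1/M$ for some $B\in\mathcal B_k$.

Let $\Theta(k,s,M)$ be the class of models satisfying Assumption 3.1. For every $s$, a model with $\kappa(x_0)\le k$ belongs to this class for all large $M$. Put
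$$
\varepsilon_\Delta=\Delta^{2^{-k}(s-1)/(2s+2)}.
$$

**Theorem 3.2.** For every $M$,
$$
\lim_{L\to\infty}\ \limsup_{\Delta\to0}\ \sup_{\Theta(k,s,M)}\mathbb P\big(|\hat F-F(x_0)|>L\varepsilon_\Delta\big)=0.
$$

### 3.3 Generic terminal conditions

Define $s_0=s_1=1$ and $s_{j+1}=s_j(s_j+3)/2$ for $j\ge1$. Let
$$
k_d=\min\{j:s_0+\dots+s_j\ge d\}.
$$

| $d$ | 2 | 3–4 | 5–9 | 10–29 | 30–259 |
|---|---|---|---|---|---|
| $k_d$ | 1 | 2 | 3 | 4 | 5 |
| $2^{-k_d-1}$ | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 |

Since $s_3=5$ and $s_{j+1}/2\ge(s_j/2)^2$, we have $s_j\ge2^{2^{j-3}}$ for $j\ge3$. Hence $2^{k_d}\le16\log_2d$.

**Theorem 3.3.** Fix $G,b,\sigma,f$ satisfying Assumption 2.1. There is a dense $G_\delta$ subset $\mathcal G_0$ of $\mathcal G$ such that, for every $g\in\mathcal G_0$, we have $\kappa(x)\le k_d$ for Lebesgue-almost every $x\in G$.

For $d\le9$ we have $|\mathcal T_{k_d-1}|<d$, so the depth then equals $k_d$ almost everywhere. For $d\ge10$ we claim only the inequality.

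**Corollary 3.4.** Let $g\in\mathcal G_0$ and $\gamma<2^{-k_d-1}$. Take $k=k_d$ and $s$ so large that $2^{-k}(s-1)/(2s+2)>\gamma$. Fix $t>0$, let $\Delta\to0$ with $t/\Delta$ an integer, and let $\hat F_t$ be the estimator computed from $Y_t,Y_{t+\Delta},\dots$ Then, for every $x_0\in G$,
$$
\Delta^{-\gamma}\big(\hat F_t-F(X_t)\big)1_{\{t<\tau\}}\to0\quad\text{in probability}.
$$
If $b=0$ and $\sigma$ is constant, this holds with $f(X_t,Y_t,Z_t)$ in place of $F(X_t)$.

**Remark 3.5.** The last assertion fails for a deterministic terminal time. Suppose that $Y_t=u(t,W_t)$ has generator $f(t,x,y,z)$. Then $u(t,W_t+ct)$ has generator $f(t,x+ct,y,z)-zc$. Both equations have a Brownian forward process, and the two backward components have equivalent laws.

## 4 Lower bounds

In this section an estimator is any measurable function $\tilde F$ of $\tau$ and the whole sequence $(Y_{i\Delta})_{i\ge0}$. We say that two models are *$\varepsilon$-confusable* at step $\Delta$ if every estimator satisfies
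$$
\mathbb P\big(|\tilde F-F(X_0)|\ge\varepsilon\big)\ge1/4
$$
in at least one of them.

**Theorem 4.1.** Fix a model for which $x_0$ is regular and $\nabla u(x_0)\ne0$. In each case below there is $c>0$ such that the conclusion holds for all small $\Delta$.

(i) Let $\kappa(x_0)=k<\infty$, $s\ge2$ and $d\ge3$, and let $M$ be large enough. The model is $c\varepsilon_\Delta$-confusable with a model in $\Theta(k,s,M)$ that has the same $G$, $x_0$, $u$ and $\mathbb L-\mathbb L_0$. For $d=2$ the same holds with $\varepsilon_\Delta|\log\Delta|^{-(s-1)/(2s+2)}$ in place of $\varepsilon_\Delta$.

(ii) Let $\kappa(x_0)=k<\infty$ and $\nabla F(x_0)\notin E_{k-1}(x_0)$. The model is $c\Delta^{2^{-k-1}}$-confusable with a model that differs from it only in the initial point.

(iii) Let $\kappa(x_0)=\infty$. The model is $c$-confusable with a model that does not depend on $\Delta$ and has the same $G$, $x_0$, $u$ and $\mathbb L-\mathbb L_0$.

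**Remark 4.2.** By Theorem 3.2 and (i), $\varepsilon_\Delta$ is the minimax rate for $d\ge3$. If the given model has $\theta=0$, so do the alternatives, and the bounds concern $f$ itself. The alternatives in (i) and (iii) change $\sigma$. For a Brownian forward process, (ii) shows that the exponent $2^{-k-1}$, which Theorem 3.2 approaches as $s\to\infty$, cannot be exceeded in general. We do not determine the minimax rate for finite $s$ when $\sigma$ is known to be constant.

## 5 Proofs

### 5.1 The upper bound

In this subsection $O(\epsilon)$ denotes a random variable whose $L^q$ norm is at most $C_q\epsilon$ for every $q<\infty$. The constants are uniform over $\Theta(k,s,M)$ and over the indices. All times lie in $[0,2h^2]$.

Let $\varsigma$ be the exit time of $X$ from a small ball around $x_0$, with radius depending only on the class. The Burkholder–Davis–Gundy inequality gives $1_{\{\varsigma\le2h^2\}}=O(\Delta^p)$ for every $p$. We may therefore compute all statistics from $u(X_{\cdot\wedge\varsigma})$.

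For $T\in\mathcal T_{k+1}$ the function $u_T$ is bounded in $C^2$. So $\xi^T_t=u_T(X_{t\wedge\varsigma})$ is a bounded Itô process with bounded coefficients. For $S,S'\in\mathcal T_k$,
$$
d\langle\xi^S,\xi^{S'}\rangle_t=\xi_t^{[S,S']}1_{\{t<\varsigma\}}\,dt.\tag{5.1}
$$

**Lemma 5.1.** Write $t_i=i\Delta_j$.

(a) For $j\le k+1$ and $T\in\mathcal T_j$,
$$
U_i^j(T)=\xi^T_{t_i}+e_i+O(\Delta_j),
$$
where $e_i=O(\Delta_j^{1/2})$ is $\mathcal F_{t_{i+1}}$-measurable and $\mathbb E[e_i|\mathcal F_{t_i}]=0$.

(b) For $j\le k$ and $S,S'\in\mathcal T_j$,
$$
V_i^j(S,S')=\xi^{[S,S']}_{t_{i-1}}+q_{i-1}-q_i+\mu_i+O(\Delta_j^{1/2}),
$$
where $q_i,\mu_i=O(1)$, $\mu_i$ is $\mathcal F_{t_{i+2}}$-measurable, and $\mathbb E[\mu_i|\mathcal F_{t_{i-1}}]=0$.

**Proof.** Part (a) is trivial for $T=\bullet$, and hence for $j=0$.

Assume (a) at level $j\le k$. Let $M_i$ be the increment of the martingale part of $\xi^S$ over $[t_i,t_{i+1}]$, and put $\bar e_i=M_i-e_i$. Primes refer to $S'$. Then $D_i=e_i+\bar e_{i-1}+O(\Delta_j)$. Up to $O(\Delta_j^{3/2})$, the numerator of $V_i^j$ is
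$$
(e_i+\bar e_{i-1})(e_i'+\bar e'_{i-1})+(e_i+\bar e_{i-1})(e'_{i+1}+\bar e_i')+(e_{i+1}+\bar e_i)(e_i'+\bar e'_{i-1}).
$$
Products of factors with different indices are centred given $\mathcal F_{t_{i-1}}$. The remaining products sum to
$$
e_ie_i'+e_i\bar e_i'+\bar e_ie_i'+\bar e_{i-1}\bar e'_{i-1}=M_iM_i'+\bar e_{i-1}\bar e'_{i-1}-\bar e_i\bar e_i'.
$$
By (5.1), $\mathbb E[M_iM_i'|\mathcal F_{t_{i-1}}]=\Delta_j\xi^{[S,S']}_{t_{i-1}}+O(\Delta_j^2)$. This proves (b), with $q_i=\bar e_i\bar e_i'/\Delta_j$.

Now average (b) as in (3.1), with $T=[S,S']$. The $q_i$ telescope. Since $N_j^{-1}\le\Delta_j^{1/2}\le\Delta_{j+1}$,
$$
U_l^{j+1}(T)-\xi^T_{l\Delta_{j+1}}=\frac1{N_j}\sum_i\big(\xi^T_{t_{i-1}}-\xi^T_{l\Delta_{j+1}}\big)+\frac1{N_j}\sum_i\mu_i+O(\Delta_{j+1}).
$$
In the first average, the drift part is $O(\Delta_{j+1})$ and the martingale part is $O(\Delta_{j+1}^{1/2})$. Split the second average according to $i$ modulo 3. Burkholder's inequality shows that it is $O(N_j^{-1/2})=O(\Delta_{j+1}^{1/2})$. These last two terms are measurable at the end of the block and centred given its start. This is (a) at level $j+1$. ∎

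**Proof of Theorem 3.2.** By Lemma 5.1(a) at level $k+1$, the true determinant for $\hat B$ is at least $1/(2M)$ with probability tending to one, uniformly over the class. Since $\mathcal B_k$ is finite, it suffices to treat a fixed $B$ with this property.

By the inverse function theorem, $\xi=(u_S)_{S\in B}$ has an inverse that is bounded in $C^{s+1}$ on a ball of fixed radius around $\xi(x_0)$. So $A$ is bounded in $C^s$ and uniformly positive definite on such a ball. Choose the radius defining $\varsigma$ so that $\xi_t=(\xi^S_t)_{S\in B}$ stays in it.

Put $t_i=i\Delta_k$ and $z_i=(\xi_{t_{i-1}}-\xi_0)/h$. Note that $\Delta_k^{1/2}/h=h^s$ and $n\sim h^{-2s}$. Then
$$
z_i=O(1),\qquad\hat z_i-z_i=O(h^s),\qquad z_{i+1}-z_i=O(h^s).
$$
Let $\pi(z)$ be the column of monomials of degree at most $s-1$. Fix $S,S'\in B$, and let $P^\circ$ be the Taylor polynomial of degree $s-1$ of $z\mapsto A_{SS'}(\xi_0+hz)$. Lemma 5.1(b) and Taylor's formula give
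$$
\frac1n\sum_{i=1}^n\pi(\hat z_i)\big(V_i^k(S,S')-P^\circ(\hat z_i)\big)=\frac1n\sum_{i=1}^n\pi(z_i)(q_{i-1}-q_i+\mu_i)+O(h^s).
$$
The terms in $q_i$ contribute $O(h^s)$, by summation by parts. The terms in $\mu_i$ contribute $O(n^{-1/2})$, because $z_i$ is $\mathcal F_{t_{i-1}}$-measurable. So the left side is $O(h^s)$.

It remains to control the design matrix. Since $A^{1/2}$ is Lipschitz, $\xi_t-\xi_0=A(\xi_0)^{1/2}W'_t+O(h^2)$ for a Brownian motion $W'$. With $W''_r=W'_{h^2r}/h$, it follows that
$$
\frac1n\sum_{i=1}^n(\pi\pi^*)(\hat z_i)=\int_0^1(\pi\pi^*)\big(A(\xi_0)^{1/2}W''_r\big)\,dr+O(h).
$$
The matrices $A(\xi_0)^{\pm1/2}$ are bounded. So the least eigenvalue of this integral is at least a constant times that of $\int_0^1(\pi\pi^*)(W''_r)\,dr$.

The last matrix has a fixed law, and it is almost surely positive definite. Indeed, let $p$ be the length of $\pi$. Then $\det(\pi(w_1),\dots,\pi(w_p))$ is a nonzero polynomial, and the values of $W''$ at $p$ distinct positive times have a joint density. Thus, almost surely, no nonzero polynomial of degree at most $s-1$ vanishes along the path.

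The normal equations now show that the coefficients of $\hat P_{SS'}-P^\circ$ are $O_{\mathbb P}(h^s)$, uniformly over the class. So $A(\xi_0)$ is estimated with error $O_{\mathbb P}(h^s)$, and its first derivatives with error $O_{\mathbb P}(h^{s-1})$. Formula (2.4) is locally Lipschitz in these quantities, and $h^{s-1}\sim\varepsilon_\Delta$. ∎

### 5.2 Generic observability

We use a classical fact [2, Chapter 5]. On a Euclidean space, the homogeneous polynomials of a given degree are the direct sum of the harmonic ones and the multiples of $|x|^2$. The sum is orthogonal for the inner product $(p,q)\mapsto p(\partial)q(0)$.

Define subfamilies of trees by
$$
\mathcal S_0=\{\bullet\},\qquad\mathcal S_{j+1}=\{[S,S']:S\in\mathcal S_j,\ S'\in\mathcal S_j\cup\{\bullet\}\}.
$$
They are disjoint, $\mathcal S_j\subset\mathcal T_j$, and $|\mathcal S_j|=s_j$.

**Lemma 5.2.** Let $u$ be smooth near $0$, let $a(0)=I$, and let $j\ge1$. Suppose that the vectors $\nabla u_R(0)$, $R\in\mathcal S_0\cup\dots\cup\mathcal S_{j-1}$, are linearly independent, with span $E$. Add to $u$ a homogeneous harmonic polynomial $Q$ of degree $j+1$. Then these vectors are unchanged, and $(\nabla u_T(0))_{T\in\mathcal S_j}$ changes by a linear function of $Q$ whose range contains $(E^\perp)^{\mathcal S_j}$.

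**Proof.** The linear forms $y_R(\omega)=\langle\nabla u_R(0),\omega\rangle$ are coordinates on $E$. Define polynomials on $E$ by $p_\bullet=1$ and
$$
p_{[S,S']}=y_{S'}p_S+y_Sp_{S'}\quad(S,S'\in\mathcal S_{i-1},\ 1\le i\le j),
$$
$$
p_{[S,\bullet]}=y_\bullet p_S\quad(S\in\mathcal S_{i-1},\ 2\le i\le j).
$$
For $T\in\mathcal S_i$, the polynomial $p_T$ is homogeneous of degree $i$. It involves only variables indexed by $\mathcal S_0\cup\dots\cup\mathcal S_{i-1}$.

Put $d_T=(u+Q)_T-u_T$. We claim that
$$
d_T=p_T(\partial)Q+O(|x|^{j+2-i}),\qquad T\in\mathcal S_i,\quad i\le j.\tag{5.2}
$$
This is exact for $i=0$. For the induction, use
$$
d_{[S,S']}=\Gamma(u_{S'},d_S)+\Gamma(u_S,d_{S'})+\Gamma(d_S,d_{S'}).
$$
The last term vanishes to order $2(j+1-i)\ge j+2-i$. If $S'=\bullet$ and $i\ge2$, the middle term vanishes to order $j\ge j+2-i$. Freezing the coefficients of the remaining terms at $0$ gives (5.2). Thus the gradients at $0$ are unchanged for $i<j$, and they change by $\nabla p_T(\partial)Q$ for $i=j$.

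Next, the $p_T$ with $T\in\mathcal S_i$ are linearly independent. This is clear for $i=1$. For $i\ge2$, a linear relation has the form
$$
\sum_{S,S'\in\mathcal S_{i-1}}c_{SS'}\,y_{S'}p_S+y_\bullet\sum_{S\in\mathcal S_{i-1}}c_S\,p_S=0,
$$
with $(c_{SS'})$ symmetric. The variables $y_{S'}$ do not occur in any $p_S$. So the induction hypothesis gives first $c_{SS'}=0$ and then $c_S=0$.

A nontrivial combination of the $p_T$, $T\in\mathcal S_j$, is therefore nonzero. It has degree at most one in each $y_S$ with $S\in\mathcal S_{j-1}$, so it is not divisible by the positive definite form $|\omega|^2$. Hence there are harmonic polynomials $q_T$ on $E$, homogeneous of degree $j$, with $p_T(\partial)q_{T'}=1_{\{T=T'\}}$.

Given $v_T\in E^\perp$, take $Q(x)=\sum_T\langle v_T,x\rangle q_T(x_E)$, where $x_E$ is the projection of $x$ onto $E$. This polynomial is harmonic, and $\nabla p_T(\partial)Q=v_T$. ∎

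**Proof of Theorem 3.3.** *Step 1: almost every Taylor polynomial is good.* Fix $x\in G$. Use the coordinates $x'\mapsto a(x)^{-1/2}(x'-x)$, so that $x=0$ and $a(0)=I$. Let $\mathcal H$ be the space of harmonic polynomials of degree at most $k_d+1$.

Equation (2.1) expresses the Laplacian of each homogeneous Taylor term of $u$ as a smooth function of the terms of lower degree. Thus the Taylor polynomials of degree $k_d+1$ compatible with (2.1) are smoothly parametrised by their harmonic parts in $\mathcal H$. Write $H_x(g)\in\mathcal H$ for the harmonic part arising from the boundary value $g$.

For each $j\le k_d$ and almost every element of $\mathcal H$, the gradients indexed by $\mathcal S_0\cup\dots\cup\mathcal S_j$ have rank $\min(d,s_0+\dots+s_j)$. This is clear for $j=0$. For the induction, fix harmonic terms of degree at most $j$ for which the claim holds at level $j-1$. If the rank is already $d$, there is nothing to prove. Otherwise Lemma 5.2 shows that a minor of the required size is a nonzero polynomial in the harmonic term of degree $j+1$. Fubini's theorem completes the step.

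So the set $\mathcal N_x\subset\mathcal H$ on which $E_{k_d}(x)\ne\mathbb R^d$ is null.

*Step 2: the derivative of $H_x$ is onto.* Let $L'$ be the linearisation of (2.1) at $u$. The derivative sends $\dot g$ to the harmonic part of the Taylor polynomial of $w$, where $L'w=0$ in $G$ and $w=\dot g$ on $\partial G$. If it is not onto, there is a nonzero $q\in\mathcal H$ with $q(\partial)w(x)=0$ for all such $w$.

Let $\mathsf G$ be the Dirichlet Green kernel of $L'$. Consider the distribution $\nu=q(\partial_x)\mathsf G(x,\cdot)$, with the sign chosen so that
$$
\langle\nu,L'\varphi\rangle=q(\partial)\varphi(x),\qquad\varphi\in C_c^\infty(G).\tag{5.3}
$$
On $\bar G\setminus\{x\}$ it is a smooth solution of the adjoint equation, and it vanishes on $\partial G$. By Green's formula, its conormal derivative represents the functional $\dot g\mapsto q(\partial)w(x)$. So this derivative also vanishes.

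Extend $\nu$ by zero across $\partial G$. A solution of a second order elliptic equation with smooth coefficients that vanishes on an open subset of a connected domain vanishes identically [1]. Hence $\nu$ is supported at $x$, and so it is a finite combination of derivatives of $\delta_x$. By (5.3), the top homogeneous part of $q$ is then divisible by $|\omega|^2$. This is impossible for a nonzero harmonic polynomial.

*Step 3: Baire's theorem.* For a closed ball $D\subset G$ and $\epsilon>0$, let $\mathcal O_{D,\epsilon}$ be the set of $g\in\mathcal G$ for which $\{x\in D:\kappa(x)>k_d\}$ has measure less than $\epsilon$. This set is open. Indeed, cover the exceptional points by an open set of measure less than $\epsilon$. On the compact remainder of $D$, full rank persists under small changes of $g$.

To prove density, fix $g\in\mathcal G$. Surjectivity in Step 2 persists under small changes of $x$ and $g$. By compactness of $D$, there is a ball $\mathcal V$ around $0$ in a finite-dimensional subspace of $C^\infty(\partial G)$ on which $\dot g\mapsto H_x(g+\dot g)$ is a submersion for every $x\in D$. The preimage of $\mathcal N_x$ is then null for each $x$. By Fubini's theorem, $g+\dot g\in\mathcal O_{D,\epsilon}$ for almost every $\dot g\in\mathcal V$.

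Let $\mathcal G_0$ be the intersection of these sets over rational $\epsilon>0$ and countably many balls covering $G$. ∎

**Proof of Corollary 3.4.** On $\{t<\tau\}$ the law of $X_t$ is absolutely continuous, so $\kappa(X_t)\le k_d$ almost surely there. Condition on $\mathcal F_t$, apply Theorem 3.2 to the model started at $X_t$, and use dominated convergence. ∎

### 5.3 The lower bounds

We write $\|\cdot\|_{1,q}$ for the norm of the Malliavin–Sobolev space $\mathbb D^{1,q}$. We use the standard moment bounds for stochastic flows and their Malliavin derivatives [14, Chapter 2].

**Lemma 5.3.** Let $d\bar X=\Sigma(\bar X)\,dW$ on $[0,\Delta]$, $\Delta\le1$, with a deterministic initial point. Suppose that $\Sigma\in C_b^\infty$ has bounded inverse. For each random vector $\eta\in\mathbb D^{1,4}$ there is a centred variable $H$ such that
$$
\mathbb E[\nabla\varphi(\bar X_\Delta)\eta]=\mathbb E[\varphi(\bar X_\Delta)H]\quad(\varphi\in C_b^1),\qquad\|H\|_2\le C\Delta^{-1/2}\|\eta\|_{1,4}.
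$$
The constant depends only on $d$, $\|\Sigma\|_{C^2}$ and $\|\Sigma^{-1}\|_\infty$.

**Proof.** Let $J_r$ be the Jacobian of the flow, so that $D_r\bar X_\Delta=J_\Delta J_r^{-1}\Sigma(\bar X_r)$. Put $\alpha_r=\Delta^{-1}\Sigma(\bar X_r)^{-1}J_r$ and $\tilde\eta=J_\Delta^{-1}\eta$. Then $\int_0^\Delta D_r\bar X_\Delta\,\alpha_r\tilde\eta\,dr=\eta$. So we may take for $H$ the Skorokhod integral of $\alpha\tilde\eta$. If $\alpha^l$ are the columns of $\alpha$, then
$$
H=\sum_l\Big(\tilde\eta_l\int_0^\Delta\alpha^l_r\cdot dW_r-\int_0^\Delta D_r\tilde\eta_l\cdot\alpha_r^l\,dr\Big).
$$
All moment norms of $\|\alpha\|_{L^2[0,\Delta]}$ are at most $C\Delta^{-1/2}$, and $\|\tilde\eta\|_{1,3}\le C\|\eta\|_{1,4}$. Hölder's inequality gives the bound. ∎

Split the coordinates of $\mathbb R^d$ into consecutive blocks $x^{(0)},\dots,x^{(k)}$, with $k\ge1$ and the last coordinate in block $k$. Let $\mathbf e$ be the last basis vector. Let $\Sigma\in C_b^\infty$ be lower triangular, with diagonal bounded below by a positive constant. We consider two cases.

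- **Case I.** For $j<k$, the rows of $\Sigma$ in block $j$ depend only on $x^{(0)},\dots,x^{(j+1)}$. Put $\delta_j=\Delta^{2^{-j}}$.
- **Case II.** Here $k=1$, and the rows in block $0$ depend only on $x^{(0)}$. Put $\delta_0=\Delta$ and take any $\delta_1\ge\Delta$.

Let $t_*=m\Delta$ with $m$ an integer, let $v\in\mathbb R$, and let $\beta\in C_c^\infty(\mathbb R^d)$. For $\vartheta\in[0,1]$ consider
$$
d\bar X_r=\big(\Sigma+\vartheta1_{\{r\le t_*\}}\beta\,\mathbf e\mathbf e^*\big)(\bar X_r)\,dW_r,\qquad\bar X_0=\vartheta v\mathbf e.\tag{5.4}
$$
Put $\bar x_i=\bar X_{i\Delta}$ and
$$
\varrho^2=\sup_\vartheta\ \Delta\sum_{i<m}\mathbb E\,\beta(\bar x_i)^2.
$$

**Lemma 5.4.** There are $c_1,C>0$, depending only on $\Sigma$, with the following property. If $\|\beta\|_{C^2}\le c_1$ and $\delta_k\le t_*\le c_1$, then the laws of
$$
\mathsf O=\big(\bar x_0^{(0)},\dots,\bar x_{2m-1}^{(0)},\bar x_{2m}\big)
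$$
for $\vartheta=0$ and $\vartheta=1$ are at total variation distance at most $C\mathcal I$, where
$$
\mathcal I=(|v|+\varrho)\,\delta_k^{-1/2}+t_*^{1/2}.
$$

**Proof.** We compare the derivative of the path in $\vartheta$ with a damped version that leaves $\mathsf O$ fixed. The difference is then integrated by parts.

*Step 1: expansion over one step.* Let $J_i$ and $K_i$ be the derivatives of the one-step flow $\bar x_i\mapsto\bar x_{i+1}$ with respect to its initial point and to $\vartheta$. Thus $K_i=0$ for $i\ge m$. Malliavin norms at step $i$ refer to the noise on $[i\Delta,(i+1)\Delta]$, conditionally on $\mathcal F_{i\Delta}$.

Let $\Lambda$ be the diagonal matrix equal to $\lambda_j=\Delta/\delta_j$ on block $j$. Define
$$
w_0=v\mathbf e,\qquad w_{i+1}=(I-\Lambda)(J_iw_i+K_i).
$$
Since $\lambda_0=1$, we have $w_i^{(0)}=0$ for all $i$.

The vector $J_iw_i+K_i$ is the value at time $(i+1)\Delta$ of the solution of the linearisation of (5.4), started from $w_i$ at time $i\Delta$. Over this step, the integrand of that equation differs from its initial value by at most $C\Delta^{1/2}(1+|w_i|)$ in $\|\cdot\|_{1,4}$. Hence
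$$
J_iw_i+K_i=w_i+\Xi_i+\Upsilon_i,\qquad\|\Upsilon_i\|_{1,4}\le C\Delta(1+|w_i|),\tag{5.5}
$$
where
$$
\Xi_i=\big(\partial_{w_i}\Sigma+1_{\{i<m\}}(\vartheta\,\partial_{w_i}\beta+\beta)\,\mathbf e\mathbf e^*\big)(\bar x_i)\,\big(W_{(i+1)\Delta}-W_{i\Delta}\big).
$$

*Step 2: size of each block.* Define the finite quantities
$$
n_j^2=\Delta\sum_{i<2m}\sum_{l\le j}\mathbb E|w_i^{(l)}|^2,\qquad\gamma_j^2=\sum_{i<2m}\mathbb E\|\Xi_i^{(j)}\|_{1,4}^2.
$$
We have $\gamma_k\le C(n_k+\varrho)$. The structure of $\Sigma$ gives $\gamma_j\le Cn_{j+1}$ for $j<k$ in Case I, and $\gamma_0=0$ in Case II. By (5.5),
$$
w_i^{(j)}=(1-\lambda_j)^iw_0^{(j)}+\sum_{l<i}(1-\lambda_j)^{i-l}\big(\Xi_l^{(j)}+\Upsilon_l^{(j)}\big).
$$
Use orthogonality for the martingale differences $\Xi_l$, and Young's convolution inequality for the $\Upsilon_l$. This yields
$$
\Big(\Delta\sum_{i<2m}\mathbb E|w_i^{(j)}|^2\Big)^{1/2}\le\delta_j^{1/2}\big(\gamma_j+|v|1_{\{j=k\}}\big)+C\delta_j\big(t_*^{1/2}+n_k\big).\tag{5.6}
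$$
Sum over $j$. For small $c_1$, the terms in $n_k$ on the right can be absorbed into the left. We obtain $n_k\le C\delta_k\mathcal I$, and then $\gamma_k\le C\delta_k^{1/2}\mathcal I$.

In Case I, (5.6) also gives $n_j\le C\delta_j^{1/2}n_{j+1}+C\delta_j\mathcal I$ for $j<k$. Since $\delta_{j+1}=\delta_j^{1/2}$, downward induction shows that
$$
n_j\le C\delta_j\mathcal I,\qquad\gamma_j\le C\delta_j^{1/2}\mathcal I\qquad(0\le j\le k).\tag{5.7}
$$
In Case II these bounds hold as well, because $n_0=\gamma_0=0$.

*Step 3: cost of the damping.* Put
$$
\chi_i=\min(1,2-i/m),\qquad\zeta_i=\chi_iw_i,\qquad\eta_i=\zeta_{i+1}-J_i\zeta_i-K_i.
$$
Since $\chi_iK_i=K_i$,
$$
\eta_i=\big((\chi_{i+1}-\chi_i)I-\chi_{i+1}\Lambda\big)(w_i+\Xi_i+\Upsilon_i).
$$
We have $1/m\le\lambda_j\le1$ for every $j$. So (5.5) and (5.7) give
$$
\frac1\Delta\sum_{i<2m}\mathbb E\|\eta_i\|_{1,4}^2\le C\sum_{j=0}^k\Big(\frac{n_j^2}{\delta_j^2}+\frac{\Delta\gamma_j^2}{\delta_j^2}\Big)+C(t_*+n_k^2)\le C\mathcal I^2.\tag{5.8}
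$$

*Step 4: integration by parts.* Let $\Psi$ be a $C_b^\infty$ function of $\mathsf O$, viewed as a function of $(\bar x_0,\dots,\bar x_{2m})$. Since $\zeta_i^{(0)}=0$ and $\zeta_{2m}=0$, we have $\sum_l\nabla_l\Psi\,\zeta_l=0$. Moreover,
$$
\zeta_l-\partial_\vartheta\bar x_l=\sum_{i<l}J_{l-1}\cdots J_{i+1}\eta_i.
$$
Let $\varphi_i(y)$ be the expectation of $\Psi$ when $\bar x_0,\dots,\bar x_i$ are held fixed and the chain is restarted from $\bar x_{i+1}=y$. Then $\varphi_i\in C_b^1$ and $\varphi_i(\bar x_{i+1})=\mathbb E[\Psi|\mathcal F_{(i+1)\Delta}]$. The chain rule and Lemma 5.3, applied conditionally on $\mathcal F_{i\Delta}$, give
$$
\frac d{d\vartheta}\mathbb E\Psi=-\sum_{i<2m}\mathbb E\big[\nabla\varphi_i(\bar x_{i+1})\eta_i\big]=-\mathbb E\Big[\Psi\sum_{i<2m}H_i\Big].
$$
The $H_i$ are martingale differences. By (5.8), the right side is at most $C\|\Psi\|_\infty\mathcal I$ in absolute value. Integrate over $\vartheta$ and take the supremum over $|\Psi|\le1$. ∎

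**Proof of Theorem 4.1.** *Step 1: coordinates.* We construct a chart that maps a neighbourhood of $x_0$ onto a cube and $x_0$ to $0$.

In (i) and (ii), choose the blocks successively. For each $j<k$, blocks $0,\dots,j$ consist of functions $u_T-u_T(x_0)$, $T\in\mathcal T_j$, whose gradients form a basis of $E_j(x_0)$. Block $k$ completes the chart. In (ii), take $F-F(x_0)$ as the last coordinate.

By regularity, on a small cube each $u_T$ with $T\in\mathcal T_j$, $j<k$, is a function of blocks $0,\dots,j$. The entries of the diffusion matrix within these blocks are functions $u_T$ with $T\in\mathcal T_{j+1}$. So they depend only on blocks $0,\dots,j+1$. The Cholesky factor $\Sigma$ of the diffusion matrix therefore has the structure of Case I.

In (iii), choose $j$ with $E_j(x_0)=E_{j+1}(x_0)$. Form block $0$ in the same way from a basis of $E_j(x_0)$, and let block $1$ complete the chart. The same argument gives Case II.

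Extend $\Sigma$ from a smaller cube to $\mathbb R^d$ by applying a smooth cutoff to each coordinate of its argument. This preserves the structure.

*Step 2: the second model.* In (ii), move the initial point to $v\mathbf e$ in the chart and put $\beta=0$. The target changes by $v$.

In (i) and (iii), put $v=0$ and $\beta(x)=c_2h^s\varphi(x/h)$, with $s=2$ in (iii). The numbers $c_2$ and $h$ are chosen in Step 4. Here $\varphi\in C_c^\infty$ satisfies $\varphi(0)=0$ and $\Gamma(u,\varphi)(0)\ne0$. Replace $\Sigma$ by $\Sigma+\beta\mathbf e\mathbf e^*$. Change the drift so that $\mathbb L-\mathbb L_0$ is unchanged, and add a smooth function of $x$ to $f$ so that $u$ still solves (2.1).

Only the last diagonal entry of the diffusion matrix changes, and $u$ does not depend on the last coordinate. The determinant is multiplied by $(1+\beta/\Sigma_{dd})^2$. By (2.2), the target changes by
$$
\frac{\Gamma(u,\beta)(0)}{2\Sigma_{dd}(0)}=c_2h^{s-1}\,\frac{\Gamma(u,\varphi)(0)}{2\Sigma_{dd}(0)}.\tag{5.9}
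$$
In (i), no $u_S$ with $S\in\mathcal T_{k-1}$ depends on the last coordinate, so all $u_T$ with $T\in\mathcal T_k$ are unchanged. Also $\beta(0)=0$, and $\|\beta\|_{C^s}$ is bounded. Hence both models lie in $\Theta(k,s,M)$ for a fixed large $M$.

*Step 3: distance between the laws of the data.* Take $t_*=m\Delta\in[t_0/2,t_0]$, with $t_0$ small and fixed. First suppose that the second model reverts to the original coefficients at time $t_*$.

In the chart, both drifts are bounded uniformly in $h$, and the probability of leaving the smaller cube before time $2t_*$ is at most $Ct_0$. By Girsanov's theorem and Pinsker's inequality, the two laws on $[0,2t_*]$ are within $Ct_0^{1/2}$ in total variation of those of (5.4) with $\vartheta=0,1$. When the cube is not left, the data are obtained from $\mathsf O$ by the same Markov kernel in both models. This is because $u$ is a function of block $0$, and the dynamics after time $2t_*$ agree.

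The reversion has no effect unless $X$ visits the support of $\beta$ between $t_*$ and $\tau$. For $r\le t_*$, the density of $\bar X_r$ is at most $Cr^{-d/2}$ [7, Chapter 1]. So the probability of such a visit is at most $Ct_0^{1/2}+Ct_0^{-d/2}\omega(h)$, where
$$
\omega(h)=\int_G\mathbb P_x\big(X\text{ visits }\operatorname{supp}\beta\text{ before }\tau\big)\,dx
$$
is computed in the original model. Points are polar for $d\ge2$ and $\tau$ is finite, so $\omega(h)\to0$ as $h\to0$. In (ii) this term is absent.

By Lemma 5.4, the total variation distance between the laws of the data is at most
$$
C\big\{(|v|+\varrho)\,\delta_k^{-1/2}+t_0^{1/2}+t_0^{-d/2}\omega(h)\big\}.\tag{5.10}
$$

*Step 4: choice of parameters.* Fix $t_0$ so that the middle term contributes at most $1/4$.

In (i), the density bound gives
$$
\varrho^2\le Cc_2^2h^{2s}\,\Delta\sum_{i<m}\min\big(1,h^d(i\Delta)^{-d/2}\big).
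$$
For $\Delta\le h^2$, this is at most $Cc_2^2h^{2s+2}$ if $d\ge3$, and at most $Cc_2^2h^{2s+2}|\log h|$ if $d=2$. Take $h^{2s+2}=\delta_k$ or $h^{2s+2}=\delta_k/|\log\Delta|$ respectively, and take $c_2$ small.

In (ii), take $v=c_2\delta_k^{1/2}$ with $c_2$ small.

In (iii), take $\delta_1=t_*$, so that $\varrho\,\delta_1^{-1/2}\le\|\beta\|_\infty$. Fix $c_2$ and $h$ small, independently of $\Delta$.

In each case (5.10) is at most $1/2$ for small $\Delta$. By Le Cam's two-point argument, every estimator then errs by at least half the difference of the targets, with probability at least $1/4$, in one of the two models. This difference is $v$ in (ii), and it is given by (5.9) in (i) and (iii). ∎

## 6 Examples

In both examples $X=x_0+W$, so $F$ is the generator itself.

**Example 6.1** (an observable model). Let $f=-3\sum_ix_i$ and $g=\sum_ix_i^3$, so that $u=\sum_ix_i^3$. If $T$ has $l$ leaves, then $u_T$ is a positive multiple of $\sum_ix_i^{l+2}$. The numbers of leaves occurring in $\mathcal T_j$ are exactly $1,\dots,2^j$.

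Suppose that the coordinates of $x_0$ are positive and distinct. Generalised Vandermonde determinants do not vanish at such points, so $\dim E_j=\min(d,2^j)$ near $x_0$. Thus $x_0$ is regular and has depth $k=\lceil\log_2d\rceil$. For the same reason, $\nabla F=-3(1,\dots,1)$ is not in $E_{k-1}(x_0)$.

Theorem 3.2 and parts (i) and (ii) of Theorem 4.1 therefore apply in every dimension. Every exponent below $2^{-k-1}$ is attained without knowledge of $f$ or $g$. No larger exponent is attainable uniformly over nearby initial points, even when $f$ and $g$ are known.

**Example 6.2** (a model that is not observable). Let $G$ be an annulus centred at the origin, $f=-(d-1)/(2|x|)$ and $g=|x|$. Then $u=|x|$ and $\Gamma(u,u)=1$, so all further covariations vanish and $\kappa\equiv\infty$. Here $Y$ is a Bessel process stopped on leaving an interval, and its law is equivalent to that of a Brownian motion stopped in the same way.

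By Theorem 3.3, this degeneracy is removed by arbitrarily small changes of $g$ that keep $f$ fixed. For these terminal conditions, Corollary 3.4 estimates the same generator from $Y$ alone.
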